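# Unrelaxable Linear Constraints Require More Accurate Surrogates than Bounds in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a surrogate must be for derivative-free optimization (DFO) to find an $\epsilon$-stationary point of a function of $n$ variables with $L$-Lipschitz gradient, when only feasible points can be evaluated. Under bound constraints, an error of order $n^{-1/2}\epsilon^2/L$ can be tolerated with $O(n)$ evaluations per iteration. The same is true for any convex constraints that may be violated during sampling. We prove that this fails for unrelaxable linear constraints. There are regions defined by $n$ linearly independent inequalities on which an error of $n^{-2/3+o(1)}\epsilon^2/L$ defeats every randomized algorithm that uses polynomially many evaluations. This holds even for strongly convex objectives with bounded condition number. It also holds for nonnegativity bounds combined with linear equations. The proof constructs a linear system of nearly linear size whose solutions all lie near the convex hull of superpolynomially many nearly orthogonal vectors.

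**AMS classification:** 90C56, 90C60, 65K05, 52B55

## 1 Introduction

We consider the minimization of a smooth black-box function in a setting with two features. First, the values available to the algorithm come from a surrogate model, such as a simulation on a coarse mesh, whose error is bounded but need not average out. Second, the constraints are *unrelaxable*, meaning that no value can be obtained at an infeasible point. This is the case, for example, when the inputs of a simulator must be proportions or must satisfy balance equations.

Curtis, Dezfulian, and Wächter [7] proposed a trust-region framework that has both features. It accepts surrogate values at interpolation points if their error is proportional to the squared trust region radius, and it keeps these points within unrelaxable bounds. They conjectured that the techniques extend to closed convex sets. Asymptotic convergence does not depend on the constant of proportionality, but the cost of the surrogate does. One would therefore like to know whether the accuracy that suffices for bounds also suffices for other constraints.

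Linear constraints are the first case to consider. There is reason to expect a positive answer, since near a nondegenerate vertex a polyhedron is a linear image of an orthant. We show that the answer is negative, regardless of how sample points are chosen or models are built.

### 1.1 Contributions

Our main result, Theorem 5.2, is the following. For every $\eta>0$, every $\gamma\ge1$, and all sufficiently large $n$, there is an invertible matrix $W$ such that, on $\{x\in\mathbb R^n:Wx\ge0\}$, no algorithm can reliably find an $\epsilon$-stationary point from $n^\gamma$ feasible evaluations of a surrogate with error
$$
n^{-2/3+\eta}\,\epsilon^2/L .
$$
The same holds on a region of the form $\{x\ge0:Ex=0\}$. The hard objectives are strongly convex, have condition number at most $400$, and have initial optimality gap $O(\epsilon^2/L)$.

For comparison, Theorem 2.1 shows that the larger error $\Theta(n^{-1/2}\epsilon^2/L)$ is harmless for unrelaxable bounds and for relaxable convex constraints. In particular, our hard problems are solved with $O(n)$ evaluations if infeasible points may be evaluated. Forbidding such points raises the cost from linear to superpolynomial.

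We do not prove that $2/3$ is the largest exponent that linear constraints can force.

### 1.2 Notation

We write $[n]:=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about the origin is $B(r)$, and the projection onto $\Omega$ is $\operatorname{proj}_\Omega$. The indicator function of a set $A$ is $\mathbf 1_A$. For a tuple $t$, we write $t_{<i}:=(t_1,\dots,t_{i-1})$ and define $t_{\le i}$ similarly. The positive semidefinite order is denoted by $\preceq$.

### 1.3 Problem Formulation

We consider
$$
\min_{x\in\Omega} f(x),
$$
where $\Omega\subseteq\mathbb R^n$ is closed and convex and $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient. A point $x\in\Omega$ is *$\epsilon$-stationary* if
$$
\pi_f(x):=L\,\big\|x-\operatorname{proj}_\Omega\big(x-\nabla f(x)/L\big)\big\|\le\epsilon .
$$
A *$\delta$-surrogate* is a function $\tilde f$ with $|\tilde f-f|\le\delta$.

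A *feasible algorithm* knows $(\Omega,L,\epsilon,\delta)$, evaluates $\tilde f$ at points of $\Omega$, and returns a point of $\Omega$. It may be adaptive and randomized, and its computation between evaluations is unrestricted. Our subject is what can be learned from the surrogate, so exact evaluations, which [7] uses at iterates and trial points, are not available. A scalar objective is a special case of the composite objectives in [7].

### 1.4 Literature Review

Model-based DFO is surveyed in [6, 13]. Methods that respect unrelaxable bounds include BOBYQA [19] and the method in [7]. For general convex sets, Hough and Roberts [11] and Roberts [21] construct suitably defined fully linear models from exact values at feasible points. These works give sufficient conditions for convergence and do not give lower bounds.

For unconstrained problems with bounded errors, analyses of finite differences tolerate $\delta$ of order $\epsilon^2/(Ln)$; see [3, 5]. Randomized sampling can do better. For Lipschitz convex objectives and optimality gap $\epsilon$, Belloni et al. [2] tolerate an error of $\epsilon/n$. Risteski and Li [20] identify the threshold $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$, up to logarithms, on well-rounded bodies. Related lower bounds appear in [22], in [12] for second-order stationarity, and in [14] for highly smooth functions. We follow the indistinguishability argument common to [12, 20, 22]. By Theorem 2.1, however, any hardness below $n^{-1/2}$ in our setting must come from the feasible region. We know of no earlier result showing that linear constraints change the accuracy needed for smooth optimization.

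Several of our tools are borrowed. Hadamard perturbations appear in [4], and smooth convex interpolation by an envelope of paraboloids appears in [1]. Our linear system combines flow formulations of dynamic programs [16] with local consistency constraints, as in linear programming decoding [9]. Lemmas 4.1 and 4.2 use the round-by-round soundness argument of interactive proofs [15], and Lemma 4.2 is in the spirit of list decoding of Hadamard codes [10].

### 1.5 Organization

Section 2 presents the algorithm for bound constraints. Section 3 gives conditions on a region under which a surrogate can conceal a feasible descent direction. Section 4 constructs a linear system, and Section 5 shows that it meets these conditions. Concluding remarks are in Section 6. Two proofs are deferred to the appendices.

## 2 A Derivative-Free Algorithm for Bound Constraints

This section provides the benchmark for our lower bound. Let $n'$ be the power of two with $n<n'\le2n$. Let $U\in\{\pm1\}^{n'\times n}$ consist of $n$ nonconstant columns of the Sylvester–Hadamard matrix, so that $U^TU=n'I$ and each column sums to zero.

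**Algorithm 1** (for $\Omega=[x_L,x_U]$ with $x_L<x_U$). Given $x_0\in\Omega$ and an iteration limit $\bar k$, set $r:=\epsilon/(41L)$. For $k=0,\dots,\bar k-1$:

1. Set $\ell_j:=\min\{x_{U,j}-x_{L,j},\,r/\sqrt n\}$. Choose a box in $\Omega$ that contains $x_k$ and has side lengths $\ell_j$. Let $c$ be its center.
2. Draw $\xi$ uniformly from $\{\pm1\}^n$. For $i\in[n']$, evaluate $\tilde f$ at the point $y^i$ with $y^i_j:=c_j+\ell_j\xi_jU_{ij}/2$.
3. Set $g_j:=\frac{2}{n'\ell_j}\sum_i\xi_jU_{ij}\tilde f(y^i)$ and $x_{k+1}:=\operatorname{proj}_\Omega(x_k-g/L)$.

Return one of $x_0,\dots,x_{\bar k-1}$ uniformly at random.

If $\Omega$ is any closed convex set and $\tilde f$ may be evaluated outside of it, then replace step 1 by $\ell_j:=r/\sqrt n$ and $c:=x_k$. The following result is proved in Appendix A.

**Theorem 2.1.** *In either case, suppose that $f(x_0)-\inf_\Omega f\le\Delta_f$ with $\Delta_f>0$, and that $\delta\le\epsilon^2/(41^2L\sqrt n)$. With $\bar k=\lceil64L\Delta_f/\epsilon^2\rceil$, Algorithm 1 uses at most $2n\bar k$ evaluations and returns an $\epsilon$-stationary point with probability at least $3/4$.*

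## 3 Construction of Uninformative Surrogates

In this section, we show that a random descent direction can be concealed if the feasible region has a small net and the direction is nearly orthogonal to each fixed chord of the region.

**Assumption 3.1.** The set $\Omega\subseteq\mathbb R^n$ is a closed convex cone with $n\ge6$. The map $T$ is linear, takes values in a finite-dimensional Euclidean space, and has $\|T\|\le1$. The random vector $v$ takes finitely many values. Each value has $\|v\|\le2$ and admits a point $x_v\in\Omega\cap B(2)$ with $\langle v,Tx_v\rangle\ge\frac12$. With $K:=T(\Omega\cap B(3))$, there are $\rho>0$, $\alpha\ge1/n$, $p_0\in(0,1)$, and $H\ge\max\{1,\log(1/p_0)\}$ such that:

- **(a)** every point of $K$ is within distance $\rho$ of a fixed set $\mathcal N\subseteq K$ with $|\mathcal N|\le e^H$;
- **(b)** $\mathbb P\{|\langle v,y-y'\rangle|>\alpha(\|y-y'\|+\rho)\}\le p_0$ for all $y,y'\in K$;
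- **(c)** $\delta_0:=8\alpha\rho+272\alpha^2H\le1/200$.

Condition (b) concerns one pair at a time. Our first lemma gives a bound for all pairs in a large set.

**Lemma 3.2.** *Under Assumption 3.1, there is a set $K_v\subseteq K$, depending on $v$, such that $\mathbb P\{y\notin K_v\}\le8np_0$ for each $y\in K$ and*
$$
|\langle v,y-y'\rangle|\le\delta_0+\tfrac14\|y-y'\|^2\quad\text{for all }y,y'\in K_v. \tag{1}
$$

*Proof.* Let $\Pi$ map each point to a nearest point of $\mathcal N$, with ties broken in a fixed order. Let $\Lambda:=2\sqrt H$, and let $\xi$ be a standard Gaussian vector independent of $v$.

Fix $y\in K$ and $\sigma>0$, and put $u:=\Pi(y+\sigma\xi)-\Pi(y)$. The definition of $\Pi$ gives
$$
\|u\|^2\le2\langle u,\,y+\sigma\xi-\Pi(y)\rangle\le2\rho\|u\|+2\sigma\langle u,\xi\rangle .
$$
By a union bound over $\mathcal N$, one has $\langle u,\xi\rangle\le\Lambda\|u\|$ except with probability $e^{-H}\le p_0$. In that case, $\|\Pi(y+\sigma\xi)-y\|\le3\rho+2\sigma\Lambda$. By (b), the inequality
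$$
|\langle v,\Pi(y+\sigma\xi)-y\rangle|\le\alpha(4\rho+2\sigma\Lambda) \tag{2}
$$
therefore fails with probability at most $2p_0$.

Let $K_v$ consist of those $y$ for which, given $v$, inequality (2) fails with probability at most $\frac14$ for each $\sigma\in\{2^i\alpha\Lambda:0\le i<n\}$. Markov's inequality gives $\mathbb P\{y\notin K_v\}\le8np_0$.

Now let $y,y'\in K_v$ and $D:=\|y-y'\|$. If $D\ge8$, then (1) follows from $\|v\|\le2$. Otherwise, one of the listed values of $\sigma$ satisfies $D\le\sigma\le\alpha\Lambda+2D$. The laws of $y+\sigma\xi$ and $y'+\sigma\xi$ then have total variation distance less than $\frac12$. Hence, some single argument of $\Pi$ makes (2) true for both $y$ and $y'$. It follows that
$$
|\langle v,y-y'\rangle|\le8\alpha\rho+4\alpha^2\Lambda^2+8\alpha\Lambda D\le8\alpha\rho+68\alpha^2\Lambda^2+\tfrac14D^2,
$$
which is (1). ∎

Next, we turn (1) into an objective function. Let $\psi(z)$ equal $0$ for $z\le-1$, equal $(z+1)^2/4$ for $|z|\le1$, and equal $z$ for $z\ge1$. Define
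$$
\Psi(z,x):=z+\psi(3\|x\|^2-4-z)+\tfrac12\|x\|^2\quad\text{and}\quad f_0(x):=\Psi(\tfrac12\|x\|^2,x)\ge0 .
$$

**Lemma 3.3.** *Suppose that Assumption 3.1 holds and $0\in K_v$. There is a $1$-strongly convex function $f_v$ with $400$-Lipschitz gradient and $f_v(0)-\inf_\Omega f_v\le3$ such that, with $L=400$,*
$$
|f_v(x)-f_0(x)|\le\delta_0\quad\text{and}\quad\pi_{f_v}(x)>10^{-6}
$$
*for every $x\in\Omega$ with $\|x\|>3$ or $Tx\in K_v$.*

*Proof.* Let $g:=T^*v$ and $\mathcal U:=\{x\in\Omega\cap B(3):Tx\in K_v\}$. For $x\in\mathcal U$, define
$$
l_x(w):=\tfrac12\|x\|^2+\langle x-g,w-x\rangle\quad\text{and}\quad q_x(w):=l_x(w)+\|w-x\|^2 .
$$
For $x,x'\in\mathcal U$, inequality (1) and $\|T\|\le1$ give
$$
\min_w\,\big(q_{x'}(w)-l_x(w)\big)=\tfrac14\|x-x'\|^2+\langle g,x'-x\rangle\ge-\delta_0 .
$$
Let $\varphi$ be the convex envelope of $\inf_{x\in\mathcal U}q_x$. Then $l_x-\delta_0\le\varphi\le q_x$ for each $x\in\mathcal U$. In particular, $|\varphi(x)-\frac12\|x\|^2|\le\delta_0$ on $\mathcal U$, and taking $x=0$ gives
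$$
-\langle g,w\rangle-\delta_0\le\varphi(w)\le-\langle g,w\rangle+\|w\|^2 . \tag{3}
$$
The conjugate $\varphi^*=\sup_xq_x^*$ is $\frac12$-strongly convex, so $\nabla\varphi$ is $2$-Lipschitz. Convexity and (3) give $\|\nabla\varphi(0)\|\le4$.

Set $f_v(x):=\Psi(\varphi(x),x)$. The map $(z,z')\mapsto z+\psi(z'-z)$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument. Thus $f_v$ is $1$-strongly convex and $|f_v-f_0|\le\delta_0$ on $\mathcal U$. By (3), one has $f_v=f_0=\frac72\|x\|^2-4$ for $\|x\|\ge3$, and $f_v=\varphi+\frac12\|x\|^2$ on $B(\frac12)$. On $B(3)$, the gradients of $\varphi$ and $3\|x\|^2$ differ by at most $28$. Hence, $\nabla f_v$ is Lipschitz with constant $6+28^2/2+1\le400$.

Inequality (3) also gives
$$
f_v(0)\le0,\qquad f_v\ge-2-\delta_0,\qquad f_v(x_v/24)\le-1/96 .
$$
Each point $x$ in the statement has $f_v(x)\ge-\delta_0$, so its optimality gap exceeds $1/200$.

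Let $x^*$ be the minimizer of $f_v$ over $\Omega$. The projected gradient map is a contraction with factor $1-1/400$, which implies $\|w-x^*\|\le\pi_{f_v}(w)$ for all $w\in\Omega$. Taking $w=0$ gives $\|x^*\|\le4$. Since $\|\nabla f_v\|\le2004$ on $B(5)$, a point with $\pi_{f_v}\le10^{-6}$ has optimality gap less than $1/200$. This proves the last claim. ∎

We now prove the main result of this section.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and $32np_0(Q+2)\le1$. Let $C_0:=4\cdot10^{14}$, let $L,\epsilon>0$, and let $\delta\ge C_0\delta_0\epsilon^2/L$. For every feasible algorithm that uses at most $Q$ evaluations, there are a function $f$ and a continuous $\delta$-surrogate such that:*

- *$f$ is $(L/400)$-strongly convex and has an $L$-Lipschitz gradient;*
- *$f(0)-\inf_\Omega f\le3C_0\epsilon^2/L$;*
- *the output is $\epsilon$-stationary with probability at most $\frac14$.*

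*Proof.* Since $\Omega$ is a cone, replacing $f(x)$ by $(C_0\epsilon^2/L)\,f\big(Lx/(4\cdot10^8\epsilon)\big)$ reduces the claim to the case $L=400$ and $\epsilon=10^{-6}$. When $0\in K_v$, let $\tilde f_v(x)$ be the point of $[f_v(x)-\delta_0,f_v(x)+\delta_0]$ that is closest to $f_0(x)$.

Fix the random seed of the algorithm and answer its queries with $f_0$. The queries and the output then do not depend on $v$. By Lemma 3.2, with probability at least $1-8np_0(Q+2)\ge\frac34$ over $v$, one has $0\in K_v$ and each of these points is covered by Lemma 3.3. In that event, the algorithm has the same run on $\tilde f_v$, and its output is not $\epsilon$-stationary for $f_v$. Averaging over seeds yields one value of $v$ for which this event has probability at least $\frac34$. ∎

## 4 Feasible Region Construction

We seek a region that contains more nearly orthogonal directions than an algorithm can try, yet has a small net. The convex hull of the directions has both properties, but it may have far too many facets. We therefore construct a small linear relaxation of such a hull and prove that the relaxation is accurate.

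The directions are indicator functions of boxes in a grid, and each box is indexed by a word over a finite field. The system has too few variables to store a weight for each word. At each grid point, it stores only the distributions of short fingerprints of words. It requires these distributions to agree along the lines of the grid.

### 4.1 Words and Boxes

Fix $\theta\in(0,1/72]$ and $\gamma\ge1$, and define the constants
$$
p:=\lceil(\gamma+2)/\theta\rceil,\qquad\kappa:=\lceil2p/\theta\rceil,\qquad\chi:=\lceil8\kappa^2/\theta\rceil,\qquad q:=\chi^\kappa .
$$
Let $s$ be a sufficiently large integer. Asymptotic notation refers to $s\to\infty$, with constants and rates that depend only on $(\theta,\gamma)$. Put
$$
d:=s^3,\qquad S:=s^q,\qquad\nu:=d^q=S^3,\qquad J:=s^{1+\kappa2^{\kappa+1}} .
$$
Let $\mathbb F$ be a finite field with $\nu^\theta\le|\mathbb F|\le2\nu^\theta$. Choose $X,Y\subseteq\mathbb F$ with $|X|=\chi$ and $|Y|=s^2J$. Since $q\theta\ge\kappa^22^{\kappa+2}$, one has $|Y|^\kappa\le\nu^\theta$.

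A *word* is an element $j\in\mathbb F^\kappa$. There are $N:=|\mathbb F|^\kappa\ge\nu^{2p}$ words. Let $\mathcal T:=X^\kappa$, which has $q$ elements, and write $t\cdot j:=\sum_it_ij_i$. By fixing all but one entry of $t$, one finds that
$$
|\{t\in\mathcal T:t\cdot j=0\}|\le q/\chi\le\theta q\quad\text{for every word }j\ne0 . \tag{4}
$$

The grid is $\mathcal G:=[d]^{\mathcal T}$. It has $\nu$ points $a=(a_t)_{t\in\mathcal T}$. A *$t$-line* is obtained by varying $a_t$ with all other coordinates fixed. For each $t\in\mathcal T$ and $h\in\mathbb F$, independently form $A_{t,h}\subseteq[d]$ by including each element independently with probability $1/s$. Define
$$
B_j:=\prod_{t\in\mathcal T}A_{t,\,t\cdot j}\subseteq\mathcal G\quad\text{and}\quad z_j:=S\,\mathbf 1_{B_j}.
$$

We measure functions on $\mathcal G$ in several norms. Let $\vartheta:=1/(s^2\log s)$. Let $\mathcal W$ consist of the uniform probability measure and, for each $a^0\in\mathcal G$, the product measure $\omega=\bigotimes_t\omega_t$ with
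$$
\omega_t:=(1-\vartheta)\,(\text{uniform on }[d])+\vartheta\,(\text{point mass at }a^0_t).
$$
We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, write $\|\cdot\|_{\rm u}$ in the uniform case, and set $\|\cdot\|_*:=\max_{\omega\in\mathcal W}\|\cdot\|_\omega$.

By Chernoff's inequality, with probability $1-o(1)$, all the sets $A_{t,h}$ have size $(1+o(1))s^2$ and all intersections $A_{t,h}\cap A_{t,h'}$ with $h\ne h'$ have size $(1+o(1))s$. Since $\vartheta=o(s^{-2})$, this gives, uniformly over $\omega\in\mathcal W$,
$$
\omega_t(A_{t,h})=\frac{1+o(1)}{s}\quad\text{and}\quad\omega_t(A_{t,h}\cap A_{t,h'})=\frac{1+o(1)}{s^2}. \tag{5}
$$
We assume (5) for the remainder of this section. Together with (4), it gives
$$
\mathbb E_\omega z_j=1+o(1),\qquad\mathbb E_\omega z_j^2=(1+o(1))S,\qquad\mathbb E_\omega z_jz_{j'}\le2\nu^{\theta/3}\quad(j\ne j'). \tag{6}
$$

### 4.2 The Linear System

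All variables are nonnegative. They are a scalar $\bar m$, a *mass* $m(a)$ for each $a\in\mathcal G$, and *flows*
$$
P_{a,i}(t_{<i},y_{<i};h,h',\sigma),
$$
where $a\in\mathcal G$, $i\in[\kappa]$, $t_{<i}\in X^{i-1}$, $y_{<i}\in Y^{i-1}$, and $h,h',\sigma\in\mathbb F$. A flow is meant to be the mass of the words that have $j_i=\sigma$ and whose first $i-1$ entries give the partial sums $h$ of $t\cdot j$ and $h'$ of $y\cdot j$.

Let $F_{a,0}(h,h')$ equal $m(a)$ if $h=h'=0$ and equal zero otherwise. For $i\in[\kappa]$, define the linear expression
$$
F_{a,i}(t_{\le i},y_{\le i};h,h'):=\sum_\sigma P_{a,i}(t_{<i},y_{<i};\,h-t_i\sigma,\,h'-y_i\sigma,\,\sigma).
$$
We require $\bar m$ to be the uniform average of $m$, and we impose the following homogeneous linear equations.

- **(C1)** $\sum_\sigma P_{a,i}(t_{<i},y_{<i};h,h',\sigma)=F_{a,i-1}(t_{<i},y_{<i};h,h')$.
- **(C2)** $\sum_{h,h'}P_{a,i}(t_{<i},y_{<i};h,h',\sigma)$ does not depend on $(t_{<i},y_{<i})$.
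- **(C3)** $\sum_hF_{a,\kappa}(t,y;h,h')$ does not depend on $t$.
- **(C4)** As $a$ ranges over a $t$-line, $F_{a,\kappa}(t,y;h,h')$ is zero where $a_t\notin A_{t,h}$ and is constant where $a_t\in A_{t,h}$.

Denote the resulting cone by $\mathcal C=\{x\ge0:Ex=0\}$. The number of variables is at most
$$
1+\nu+\nu\kappa q|Y|^\kappa|\mathbb F|^3\le\nu^{1+5\theta}. \tag{7}
$$
Each word $j$ gives a point $x^j\in\mathcal C$ with $m=z_j$. To obtain it, for every $a$, every $i$, and every pair of prefixes, place the flow $z_j(a)$ on the single triple $(h,h',\sigma)$ determined by $j$.

### 4.3 Local Weights

Fix any $x\in\mathcal C$. For $a\in\mathcal G$, $t\in\mathcal T$, and $y\in Y^\kappa$, define a measure $D_a^{t,y}$ on words, of total mass $m(a)$, by generating $j_1,\dots,j_\kappa$ in turn. When the current partial sums are $(h,h')$, the next entry $\sigma$ is chosen in proportion to $P_{a,i}(t_{<i},y_{<i};h,h',\sigma)$.

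By (C1) and induction, $P_{a,i}$ is the joint measure of the partial sums and $j_i$, and $F_{a,\kappa}$ is the joint measure of $(t\cdot j,y\cdot j)$. Moreover, the family is *adapted*, meaning that its marginal on $j_{\le i}$ depends only on $(t_{<i},y_{<i})$.

Choose a reference word $u(a)$ for each $a$. The choice is arbitrary for now. By (C2), the quantity
$$
\tau(a):=\sum_{i=1}^\kappa D_a^{t,y}\{j:j_i\ne u_i(a)\}
$$
does not depend on $(t,y)$, and
$$
\tau(a)/\kappa\le D_a^{t,y}\{j:j\ne u(a)\}\le\tau(a). \tag{8}
$$
Let $R_a^{t,y}$ be obtained from $D_a^{t,y}$ by removing the mass $\max\{m(a)-\tau(a),0\}$ at $u(a)$. These measures are nonnegative and adapted, and they have total mass at most $\tau(a)$.

With $y$ uniform on $Y^\kappa$, define the *local weights*
$$
w_j^t(a):=\mathbb E_yD_a^{t,y}\{j\}\quad\text{and}\quad w_j(a):=\min_{t\in\mathcal T}w_j^t(a).
$$
Then $\sum_jw_j\le m$, and (C4) shows that $w_j$ vanishes outside $B_j$. The next lemma shows that $w_j$ varies slowly within $B_j$.

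**Lemma 4.1.** *Let $\mu:=8\kappa/|Y|$. For every word $j$:*

1. *$0\le w_j^t(a)-w_j(a)\le\mu\tau(a)$ for all $a$ and $t$;*
2. *$|w_j(a)-w_j(a')|\le2\mu(\tau(a)+\tau(a'))$ whenever $a,a'\in B_j$ lie on a common line.*

*Proof.* Consider pairs $(a,t)$ and $(a',t')$ such that either $a=a'$, or $t=t'$ and $a,a'\in B_j$ lie on a common $t$-line. Put $\bar\tau:=\tau(a)+\tau(a')$. Both claims follow from
$$
|w_j^t(a)-w_j^{t'}(a')|\le\mu\bar\tau/2 . \tag{9}
$$

Let $Z_y:=\{j'\ne j:y\cdot j'=y\cdot j\}$. If $j'\in Z_y$, then the last index $i$ with $j'_i\ne j_i$ satisfies $\sum_{l\le i}y_l(j'_l-j_l)=0$. Given $y_{<i}$ and $j'_{\le i}$ with $j'_i\ne j_i$, at most one value of $y_i$ solves this equation. Adaptedness and a union bound over $i$ give
$$
\mathbb E_yR_a^{t,y}(Z_y)\le\kappa\tau(a)/|Y|,
$$
and the same holds for $(a',t')$.

Call $y$ *regular* if neither $u(a)$ nor $u(a')$ belongs to $Z_y$. This fails with probability at most $2/|Y|$. Put $\Delta_y:=D_a^{t,y}\{j\}-D_{a'}^{t',y}\{j\}$. By (C3) in the first case and (C4) in the second, the two measures give equal mass to a set that contains $j$ and is contained in $\{j\}\cup Z_y$. For regular $y$, it follows that
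$$
|\Delta_y|\le R_a^{t,y}(Z_y)+R_{a'}^{t',y}(Z_y).
$$
Hence, $|\mathbb E[\Delta_y\mid y\text{ regular}]|\le2\kappa\bar\tau/|Y|$.

The masses removed at the reference words do not depend on $y$, so all values of $\Delta_y$ lie in an interval of length $\bar\tau$. Therefore $|\mathbb E_y\Delta_y|\le(2\kappa+2)\bar\tau/|Y|$, which proves (9). ∎

The following lemma shows that if $t\cdot j$ lies in a short list for many $t$, then a short list of words is responsible.

**Lemma 4.2.** *Let $a\in\mathcal G$, and for each $t\in\mathcal T$ let $\mathcal L_t\subseteq\mathbb F$ have at most $s^2$ elements. There is a set $\mathcal J$ of at most $J$ words such that*
$$
\frac1q\sum_{t\in\mathcal T}\ \sum_{\substack{j\notin\mathcal J\cup\{u(a)\}\\ t\cdot j\in\mathcal L_t}}w_j^t(a)\le\frac{\kappa}{\chi}\,\tau(a).
$$

*Proof.* Starting from $\mathcal L(t_{\le\kappa}):=\mathcal L_t$, define lists for shorter prefixes as follows. Let $\mathcal P(t_{<i})$ be the set of pairs $(h,\sigma)$ such that $h+t_i\sigma\in\mathcal L(t_{\le i})$ for at least two values of $t_i\in X$. Let $\mathcal L(t_{<i})$ be the set of first entries of these pairs.

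The values of $h+t_i\sigma$ at two distinct values of $t_i$ determine $(h,\sigma)$. Thus each step at most squares the list size and multiplies it by $\chi^2$. The set $\Sigma$ of all second entries that occur therefore has $O(s^{2^{\kappa+1}})$ elements, and $\mathcal J:=\Sigma^\kappa$ has at most $J$ elements.

Suppose that $j\notin\mathcal J$ and $t\cdot j\in\mathcal L_t$, and write $h_i:=\sum_{l\le i}t_lj_l$. There is an index $i$ with $(h_{i-1},j_i)\notin\mathcal P(t_{<i})$, and the largest such index has $h_i\in\mathcal L(t_{\le i})$. For fixed $i$, $t_{<i}$, and $j_{\le i}$, these two conditions hold for at most one $t_i\in X$. By adaptedness, the average over $(t,y)$ of the $R_a^{t,y}$-measure of this event is at most $\tau(a)/\chi$. Summing over $i$ completes the proof. ∎

### 4.4 Accuracy of the Relaxation

We are now ready for the main result of this section. Recall from (6) that $\|z_j\|_\omega$ is of order $\nu^{1/6}$, so the error below is small by comparison.

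**Theorem 4.3.** *For every $x\in\mathcal C$ with $\bar m\le3$ and every $\omega\in\mathcal W$, there are $\lambda_j\ge0$ with $\sum_j\lambda_j\le4$ such that*
$$
\Big\|m-\sum_j\lambda_jz_j\Big\|_\omega=O(\nu^{\theta/2}).
$$

*Proof.* Throughout, norms, inner products, and expectations refer to $\omega$, and $\mathbb E_t$ averages over the coordinate $a_t$. We use the orthogonal decomposition $r=\sum_{I\subseteq\mathcal T}r_I$ of a function on a product probability space [8]. It satisfies
$$
\|r_I\|\le\|\mathbb E[r\mid a_I]\|\quad\text{and}\quad\sum_t\langle r,r-\mathbb E_tr\rangle=\sum_I|I|\,\|r_I\|^2\ge\operatorname{Var}r . \tag{10}
$$

*Step 1: choice of coefficients.* By (C4), the restriction of $m$ to a $t$-line is a nonnegative combination of the functions $\mathbf 1_{A_{t,h}}$. Applying (5) to one coordinate at a time gives $\mathbb Em\le3+o(1)$.

Set $\lambda_j:=\mathbb Ew_j/\mathbb Ez_j$. On $B_j$, the function $\lambda_jz_j$ is then the conditional mean of $w_j$. By (6), one has $\sum_j\lambda_j\le4$, and $r:=m-\sum_j\lambda_jz_j$ satisfies $\mathbb E|r|\le7$.

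The local weights do not depend on the reference words. We may therefore choose $u(a)$ to maximize $\lambda_jz_j(a)$. Define
$$
\beta(a):=\sum_{j\ne u(a)}\lambda_jz_j(a)\quad\text{and}\quad e(a):=\Big(\sum_j\big(w_j(a)-\lambda_jz_j(a)\big)^2\Big)^{1/2}.
$$
The choice of $u(a)$ gives $\beta^2\le\sum_{j\ne j'}\lambda_j\lambda_{j'}z_jz_{j'}$, so $\|\beta\|=O(\nu^{\theta/6})$ by (6). Since $s\le\nu^{\theta/3}$, the theorem holds if $\|r\|\le s\|\beta\|$. We proceed under the assumption that $\|\beta\|<\|r\|/s$.

*Step 2: the local weights are nearly constant.* Let $a$ and $a'$ lie on a common line, and put $\bar\tau:=\tau(a)+\tau(a')$. By (8), the differences $|w_j(a)-w_j(a')|$ for $j\notin\{u(a),u(a')\}$ sum to at most $\bar\tau$. With Lemma 4.1, this gives
$$
\sum_{j:\ a,a'\in B_j}\big(w_j(a)-w_j(a')\big)^2\le4\mu\bar\tau^2 .
$$
Now apply the variance bound in (10) to $w_j$ under the product measure $\omega(\cdot\mid B_j)$. Let $a^{(t)}$ be $a$ with coordinate $t$ resampled from $\omega_t$. Since $\omega_t(A_{t,h})\ge1/(2s)$, summing over $j$ yields
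$$
\|e\|^2\le s\sum_t\mathbb E\sum_{j:\ a,a^{(t)}\in B_j}\big(w_j(a)-w_j(a^{(t)})\big)^2\le16qs\mu\|\tau\|^2 .
$$
Define $\mathrm{err}:=\beta+\sqrt J\,e+J\mu\tau$. Since $\mu=O(1/(s^2J))$,
$$
\|\mathrm{err}\|\le\|r\|/s+o(\|\tau\|). \tag{11}
$$

*Step 3: the residual is nearly nonnegative.* Let $\varrho_a^t$ be the signed measure on words with weights $w_j^t(a)-\lambda_jz_j(a)$. Its total mass is $r(a)$. By Lemma 4.1, it is within $\ell_1$-distance $\mathrm{err}(a)$ of the nonnegative measure with weights $w_j^t(a)\mathbf 1_{\{j\ne u(a)\}}$. By (8), it follows that
$$
r\ge\tau/\kappa-\mathrm{err}\quad\text{and}\quad\|\varrho_a^t\|_1\le\tau(a)+\mathrm{err}(a). \tag{12}
$$
Combining (11) and (12), one finds that
$$
\|\tau\|\le2\kappa\|r\|\quad\text{and}\quad\|\mathrm{err}\|=o(\|r\|). \tag{13}
$$

*Step 4: decomposition along lines.* Fix a $t$-line. By (C4) and the product form of the boxes, $\varrho_a^t\{j:t\cdot j=h\}=c_h\mathbf 1_{A_{t,h}}(a_t)$ on this line for some numbers $c_h$. Thus $r=\sum_hc_h\mathbf 1_{A_{t,h}}$ on the line. Let $r_t'$ be the sum of the $s^2$ terms with largest $|c_h|$, and let $r_t'':=r-r_t'$. Doing this on every $t$-line defines two functions on $\mathcal G$.

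Each coefficient in $r_t''$ is at most $\|c\|_1/s^2$ in absolute value. By (5), the indicators have variances $O(1/s)$ and covariances $o(s^{-2})$. Hence, the variance of $r_t''$ on the line is $o(s^{-2})\|c\|_1^2$. By (5) and (12), one also has $\|c\|_1\le2s\,\mathbb E_t(\tau+\mathrm{err})$. Averaging over lines and using (13) gives
$$
\|r_t''-\mathbb E_tr_t''\|=o(\|r\|). \tag{14}
$$

Step 3 shows that $-\mathrm{err}\le r_t'\le\tau+\mathrm{err}$. Thus both $r_t'$ and $\mathbb E_tr$ have norm $O(\|r\|)$, and each is within $o(\|r\|)$ of a nonnegative function. It follows that
$$
\langle\mathbb E_tr,r_t'\rangle\ge-o(\|r\|^2). \tag{15}
$$

Finally, fix $a$ and apply Lemma 4.2, taking for $\mathcal L_t$ the $s^2$ values of $h$ selected on the $t$-line through $a$. By Lemma 4.1 and the Cauchy–Schwarz inequality,
$$
\sum_{j\in\mathcal J\setminus\{u(a)\}}w_j^t(a)\le\beta(a)+\sqrt J\,e(a)+J\mu\tau(a)=\mathrm{err}(a).
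$$
Together with Step 3, this gives the pointwise bound
$$
\Big|\frac1q\sum_tr_t'\Big|\le\frac\kappa\chi\,\tau+2\,\mathrm{err}. \tag{16}
$$

*Step 5: conclusion.* By (13)–(16),
$$
\begin{aligned}
\frac1q\sum_t\langle r,r-\mathbb E_tr\rangle
&=\frac1q\sum_t\Big(\langle r,r_t'\rangle-\langle\mathbb E_tr,r_t'\rangle+\langle r,r_t''-\mathbb E_tr_t''\rangle\Big)\\
&\le\Big(\frac{2\kappa^2}{\chi}+o(1)\Big)\|r\|^2\le\frac\theta2\|r\|^2 .
\end{aligned}
$$
By (10), at least half of $\|r\|^2$ is carried by sets $I$ with $|I|\le\theta q$. Each value of $a_I$ has probability at least $(2d)^{-|I|}$, so $\|\mathbb E[r\mid a_I]\|^2\le(2d)^{|I|}(\mathbb E|r|)^2$. Therefore
$$
\|r\|^2\le2^{q+1}(2d)^{\theta q}\cdot49=O(\nu^\theta),
$$
as desired. ∎

## 5 A Lower Bound for Linear Constraints

It remains to choose the concealed gradient and verify Assumption 3.1. Define
$$
\zeta_{t,h}:=\frac{s\mathbf 1_{A_{t,h}}-1}{\sqrt s}\quad\text{and}\quad v_j(a):=\prod_{t\in\mathcal T}\zeta_{t,\,t\cdot j}(a_t).
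$$
By (5), uniformly in $j$,
$$
\|v_j\|_{\rm u}=1+o(1)\quad\text{and}\quad\langle v_j,z_j\rangle_{\rm u}=(1+o(1))\sqrt S . \tag{17}
$$
The following lemma, proved in Appendix B, shows that any fixed function is nearly orthogonal to most $v_j$.

**Lemma 5.1.** *With probability $1-o(1)$ over the sets $A_{t,h}$, every $\phi:\mathcal G\to\mathbb R$ satisfies*
$$
\Big(\frac1N\sum_j\langle v_j,\phi\rangle_{\rm u}^{2p}\Big)^{1/(2p)}\le\nu^{2\theta-1/2}\,\|\phi\|_* .
$$

We now prove our main result.

**Theorem 5.2.** *Let $\eta>0$ and $\gamma\ge1$. For every sufficiently large $n$, there are an invertible $W\in\mathbb R^{n\times n}$ and a matrix $E$ such that each of the regions*
$$
\Omega=\{x\in\mathbb R^n:Wx\ge0\}\qquad\text{and}\qquad\Omega=\{x\in\mathbb R^n:x\ge0,\ Ex=0\}
$$
*has the following property. Let $L,\epsilon>0$ and*
$$
\delta\ge n^{-2/3+\eta}\,\epsilon^2/L .
$$
*For every feasible algorithm that uses at most $n^\gamma$ evaluations, there are an objective $f$ and a continuous $\delta$-surrogate for which the output is $\epsilon$-stationary with probability at most $\frac14$. The objective has an $L$-Lipschitz gradient, is $(L/400)$-strongly convex, and satisfies $f(0)-\inf_\Omega f\le3C_0\epsilon^2/L$.*

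*Proof.* We may assume that $\eta\le\frac16$. Let $\theta:=\eta/12$, and let $s$ be the largest integer with $\nu^{1+5\theta}\le n$. For large $n$, one has $n^{1-5\theta}\le\nu\le n\le\nu^2$. Fix sets $A_{t,h}$ that satisfy (5) and Lemma 5.1. By (7), we may add flow variables constrained to be zero so that $\mathcal C\subseteq\mathbb R^n$.

*The regions.* For $M\ge0$, define an inner-product norm on $x=(\bar m,m,P)$ by
$$
\|x\|_M^2:=\bar m^2+\|m\|_{\rm u}^2/S+\iota^2\|P\|^2+M^2\|Ex\|^2,
$$
where $\iota>0$ is small enough that $\iota\|P\|\le1$ at every $x^j$. We consider two cases.

In the first case, we take the cone $\mathcal C$ with $M=0$. A positive diagonal change of variables makes the norm Euclidean and gives a region of the form $\{x\ge0:Ex=0\}$.

In the second case, we take the orthant $\{x\ge0\}$ with $M$ large. A linear change of variables makes the norm Euclidean and gives a region of the form $\{x:Wx\ge0\}$. As $M\to\infty$, the compact sets $\{x\ge0:\|x\|_M\le3\}$ decrease to $\{x\in\mathcal C:\|x\|_0\le3\}$. We fix $M$ so large that each mass function in the former set is uniformly within $1$ of a mass function in the latter.

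In both cases, let $Tx:=m/\sqrt S$, with the norm $\|\cdot\|_{\rm u}$ on the range, so that $\|T\|\le1$. Let $v:=v_j$ and $x_v:=x^j$ for a uniformly random word $j$. By (6) and (17), one has $\|v\|_{\rm u}\le2$, $\|x_v\|_M\le2$, and $\langle v,Tx_v\rangle_{\rm u}\ge\frac12$. In both cases, the conclusion of Theorem 4.3 holds for every $m\in\sqrt S\,K$.

*Condition (a).* We use Maurey's sampling argument [18]. Given $\lambda_j\ge0$ with $\sum_j\lambda_j\le4$, draw $S$ independent functions, each equal to $4z_j$ with probability $\lambda_j/4$ and to zero otherwise. By (6), their average has mean squared distance $O(1)$ from $\sum_j\lambda_jz_j$. Thus $\sqrt S\,K$ is covered by $(N+1)^S$ balls of radius $O(\nu^{\theta/2})$. Choosing one point of $\sqrt S\,K$ from each ball that meets it gives (a) with
$$
\rho:=\nu^\theta/\sqrt S=\nu^{\theta-1/6}\quad\text{and}\quad H:=S\log(N+1)=O(\nu^{1/3}\log\nu).
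$$

*Condition (b).* Let $\phi$ be the difference of two elements of $\sqrt S\,K$, and let $\omega\in\mathcal W$. By Theorem 4.3, one can write $\phi=\sum_jb_jz_j+r$ with $\|b\|_1\le8$ and $\|r\|_{\rm u}\le2\|r\|_\omega=O(\nu^{\theta/2})$. By (6), the squared norm of $\sum_jb_jz_j$ equals $(1+o(1))S\|b\|_2^2+O(\nu^{\theta/3})$ under both $\omega$ and the uniform measure. Comparing the two norms and maximizing over $\omega$ gives
$$
\|\phi\|_*\le2\big(\|\phi\|_{\rm u}+\nu^\theta\big).
$$
Lemma 5.1 and Markov's inequality now give (b) with
$$
\alpha:=2\nu^{3\theta-1/2}\quad\text{and}\quad p_0:=\nu^{-2p\theta}\le n^{-\gamma-2}.
$$

*Condition (c).* With these values, for large $n$,
$$
\delta_0=8\alpha\rho+272\alpha^2H=O(\nu^{6\theta-2/3}\log\nu)\le\nu^{7\theta-2/3}\le n^{-2/3+11\theta}.
$$
Hence, $\delta_0\le1/200$ and $C_0\delta_0\le n^{-2/3+\eta}$. One also has $\alpha\ge1/n$, $H\ge\log(1/p_0)\ge1$, and $32np_0(n^\gamma+2)\le1$. The result follows from Theorem 3.4. ∎

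**Remark 1.** Letting $\eta\to0$ and $\gamma\to\infty$ sufficiently slowly gives a single sequence of regions on which the error $n^{-2/3+o(1)}\epsilon^2/L$ defeats every polynomial budget. For the same objectives and errors, Theorem 2.1 gives an $\epsilon$-stationary point in $O(n)$ evaluations if the constraints are relaxable.

**Remark 2.** Before the change of variables, the region $\{x:Wx\ge0\}$ is the nonnegative orthant, and smoothness and stationarity are measured in an ellipsoidal norm. Thus Theorem 2.1 does not extend to bound constraints in arbitrary ellipsoidal norms.

## 6 Conclusion

We have shown that unrelaxable linear constraints can require a surrogate that is more accurate, by a factor of $n^{1/6-o(1)}$, than one that suffices for unrelaxable bounds. This already occurs for $n$ linearly independent inequalities and well-conditioned strongly convex objectives. No choice of polynomially many feasible sample points avoids it. An extension of surrogate-based methods from bounds to general linear constraints must therefore, in the worst case, use more accurate values or evaluate infeasible points.

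The result is asymptotic, and the dimensions needed in the proof are very large. The exponent $2/3$ balances the two terms of $\delta_0$, which are roughly $(S\nu)^{-1/2}$ and $S/\nu$. Whether an error of $n^{-2/3-o(1)}\epsilon^2/L$ can be tolerated under every system of $n$ linear inequalities remains open.

## References

1. D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018).
2. A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, *Escaping the local minima via simulated annealing: Optimization of approximately convex functions*, COLT, 2015.
3. A.S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, *A theoretical and empirical comparison of gradient approximations in derivative-free optimization*, Found. Comput. Math. 22 (2022).
4. S. Bhatnagar, M.C. Fu, S.I. Marcus, and I-J. Wang, *Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences*, ACM Trans. Model. Comput. Simul. 13 (2003).
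5. A. Chaudhry and K. Scheinberg, *On complexity of model-based derivative-free methods*, arXiv:2510.14935, 2025.
6. A.R. Conn, K. Scheinberg, and L.N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, 2009.
7. F.E. Curtis, S. Dezfulian, and A. Wächter, *Derivative-free bound-constrained optimization for solving structured problems with surrogate models*, arXiv:2202.12961, 2022.
8. B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist. 9 (1981).
9. J. Feldman, M.J. Wainwright, and D.R. Karger, *Using linear programming to decode binary linear codes*, IEEE Trans. Inform. Theory 51 (2005).
10. O. Goldreich and L.A. Levin, *A hard-core predicate for all one-way functions*, STOC, 1989.
11. M. Hough and L. Roberts, *Model-based derivative-free methods for convex-constrained optimization*, SIAM J. Optim. 32 (2022).
12. C. Jin, L.T. Liu, R. Ge, and M.I. Jordan, *On the local minima of the empirical risk*, NeurIPS, 2018.
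13. J. Larson, M. Menickelly, and S.M. Wild, *Derivative-free optimization methods*, Acta Numer. 28 (2019).
14. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517, 2026.
15. C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM 39 (1992).
16. R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. 38 (1990).
17. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994).
18. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.
19. M.J.D. Powell, *The BOBYQA algorithm for bound constrained optimization without derivatives*, Report DAMTP 2009/NA06, University of Cambridge, 2009.
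20. A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, NIPS, 2016.
21. L. Roberts, *Model construction for convex-constrained derivative-free optimization*, arXiv:2403.14960, 2024.
22. Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, NIPS, 2015.
23. J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

## Appendix A. Proof of Theorem 2.1

Condition on $x_k$, and let $R(y):=f(y)-f(x_k)-\nabla f(x_k)^T(y-x_k)$. The sampling box has diameter at most $r$, so $\|\nabla R\|\le Lr$ on it. Each $y^i$ is uniformly distributed on the vertices of the box. Flipping coordinate $j$ of a vertex changes $R$ by at most $\ell_j|\partial_jR|+L\ell_j^2/2$. The Efron–Stein inequality [8] gives
$$
\operatorname{Var}R(y^i)\le\frac14\sum_j\mathbb E\big(\ell_j|\partial_jR(y^i)|+L\ell_j^2/2\big)^2\le L^2r^4/n .
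$$

The formula for $g$ is exact for affine functions. By Bessel's inequality for the columns of $U$,
$$
\Theta^2:=\sum_j\frac{\ell_j^2}{4}\big(g_j-\partial_jf(x_k)\big)^2\le\frac1{n'}\sum_i\big(|R(y^i)-\mathbb ER(y^i)|+\delta\big)^2 .
$$
Since $\delta\le Lr^2/\sqrt n$, the variable $Z:=2\sqrt n\,\Theta/r$ satisfies $\mathbb EZ^2\le16L^2r^2$. If $u$ is a difference of two feasible points, then $\sum_j(u_j/\ell_j)^2\le n+n\|u\|^2/r^2$. Hence,
$$
|(g-\nabla f(x_k))^Tu|\le Z(r+\|u\|). \tag{18}
$$

Let $\hat u:=x_{k+1}-x_k$, and let $u$ now be the projected gradient step computed with $\nabla f(x_k)$. The optimality conditions of the two projections give
$$
g^T\hat u\le-L\|\hat u\|^2\quad\text{and}\quad L\|u-\hat u\|^2\le(g-\nabla f(x_k))^T(u-\hat u).
$$
With (18), smoothness, and Young's inequality, these imply
$$
f(x_{k+1})\le f(x_k)-\tfrac L4\|\hat u\|^2+Zr+Z^2/L\quad\text{and}\quad L^2\|u-\hat u\|^2\le2LZr+Z^2 .
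$$
Consequently,
$$
\pi_f(x_k)^2=L^2\|u\|^2\le8L\big(f(x_k)-f(x_{k+1})\big)+12LZr+10Z^2 .
$$
Taking expectations and averaging over $k$, the output $\hat x$ satisfies
$$
\mathbb E\,\pi_f(\hat x)^2\le8L\Delta_f/\bar k+208L^2r^2\le\epsilon^2/4 .
$$
Markov's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 5.1

We use two published inequalities.

- **Matrix Chernoff** [23, Theorem 1.1]. Let $X_h\succeq0$ be independent random matrices of order $D$. Let $V\succ0$ and $b>0$ be fixed, with $X_h\preceq V/b$ and $\sum_h\mathbb EX_h\preceq V$. Then $\sum_hX_h\preceq6V$ with probability at least $1-De^{-b}$. This form follows by conjugating with $V^{-1/2}$.
- **Rosenthal's inequality in Hilbert space** [17]. Independent centered random vectors $X_i$ satisfy $\mathbb E\|\sum_iX_i\|^{2p}\le C_p\big[(\sum_i\mathbb E\|X_i\|^2)^p+\sum_i\mathbb E\|X_i\|^{2p}\big]$, where $C_p$ depends only on $p$.

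In this proof, $|\cdot|_2$ is the unnormalized Euclidean norm, and $\lesssim$ hides a factor $(\log\nu)^{O(1)}$. The entries of the vectors $\zeta_{t,h}\in\mathbb R^d$ are independent and centered, have variance at most $1$, and are bounded by $\sqrt s$.

*Step 1: independent factors.* Let $\zeta_t$, for $t\in\mathcal T$, be independent copies of $\zeta_{t,h}$. For $U\subseteq\mathcal T$, let $\phi_U$ be the tensor obtained from $\phi$ by contracting each coordinate $t\in U$ with $\zeta_t$. Apply Rosenthal's inequality to one coordinate at a time. Its first term leaves that coordinate uncontracted, and its second term fixes the value of that coordinate. This gives
$$
\mathbb E|\phi_U|_2^{2p}\lesssim\sum_{I\subseteq U}\ \sum_{a_I}\big(s^{|I|}\,|\phi(a_I,\cdot)|_2^2\big)^p .
$$
Take $\omega\in\mathcal W$ with $a^0_I=a_I$. It gives mass at least $\frac12\vartheta^{|I|}d^{|I|-q}$ to each point of the slice determined by $a_I$. Since $s/(\vartheta d)=\log s$,
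$$
s^{|I|}|\phi(a_I,\cdot)|_2^2\le2\nu(\log s)^{|I|}\|\phi\|_*^2 .
$$
There are at most $\nu$ values of $a_I$, so
$$
\mathbb E|\phi_U|_2^{2p}\lesssim\nu^{p+1}\|\phi\|_*^{2p}. \tag{19}
$$

*Step 2: comparison with independent factors.* Let $G_{t,h}:=(\zeta_{t,h}\zeta_{t,h}^T)^{\otimes p}$ and $\bar G:=\mathbb EG_{t,h}$. Note that $0\preceq G_{t,h}\preceq d^{2p}\,\mathrm{Id}$, and put $\Lambda:=d^{2p}\log^2\nu$.

A *fiber* is a nonempty set of words obtained by prescribing $t\cdot j$ for all $t$ in some subset of $\mathcal T$. There are at most $2^qN$ fibers. For a fiber $\mathcal A$ and $I\subseteq\mathcal T$, let $n_I(\mathcal A)$ be the largest number of words in $\mathcal A$ that share the same values $(t\cdot j)_{t\in I}$. For $I\subseteq U\subseteq\mathcal T$, let $\Gamma_{I,U}$ be the tensor product with the factor $\mathrm{Id}$ at each $t\in I$ and the factor $\bar G$ at each $t\in U\setminus I$.

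Order $\mathcal T$ arbitrarily. We claim that, with probability $1-o(1)$, every initial segment $U$ and every fiber $\mathcal A$ satisfy
$$
M_U(\mathcal A):=\sum_{j\in\mathcal A}\bigotimes_{t\in U}G_{t,\,t\cdot j}\ \preceq\ 6^{|U|}\sum_{I\subseteq U}\Lambda^{|I|}\,n_I(\mathcal A)\,\Gamma_{I,U}. \tag{20}
$$
This is an equality for $U=\emptyset$. Suppose that it holds for $U$, condition on the sets indexed by $U$, and let $t$ be the next element. With $\mathcal A_h:=\{j\in\mathcal A:t\cdot j=h\}$, one has
$$
M_{U\cup\{t\}}(\mathcal A)=\sum_hM_U(\mathcal A_h)\otimes G_{t,h},
$$
and the summands are independent. By induction,
$$
M_U(\mathcal A_h)\preceq V_0:=6^{|U|}\sum_{I\subseteq U}\Lambda^{|I|}\,n_{I\cup\{t\}}(\mathcal A)\,\Gamma_{I,U}.
$$
The term with $I=U$ shows that $V_0\succ0$. Apply the matrix Chernoff inequality with $b=\log^2\nu$ and
$$
V:=M_U(\mathcal A)\otimes\bar G+\Lambda\,V_0\otimes\mathrm{Id}.
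$$
This gives (20) for $U\cup\{t\}$, except with probability $\nu^pe^{-\log^2\nu}$. A union bound over all fibers and all $q$ steps proves the claim.

*Step 3: conclusion.* Take $U=\mathcal T$ and $\mathcal A=\mathbb F^\kappa$ in (20), and evaluate both quadratic forms at $\phi^{\otimes p}$. This gives
$$
\frac1N\sum_j\Big(\sum_av_j(a)\phi(a)\Big)^{2p}\lesssim\sum_{I\subseteq\mathcal T}\frac{n_I(\mathbb F^\kappa)}{N}\,d^{2p|I|}\ \mathbb E|\phi_{\mathcal T\setminus I}|_2^{2p}.
$$
If $I$ spans $\mathbb F^\kappa$, then $n_I(\mathbb F^\kappa)=1$, and the coefficient of the expectation is at most $\nu^{2p}/N\le1$. Otherwise, (4) gives $|I|\le\theta q$, and the coefficient is at most $\nu^{2p\theta}$. Using (19), dividing by $\nu^{2p}$, and taking roots yields
$$
\Big(\frac1N\sum_j\langle v_j,\phi\rangle_{\rm u}^{2p}\Big)^{1/(2p)}\lesssim\nu^{\theta+1/(2p)-1/2}\,\|\phi\|_* .
$$
Since $1/(2p)\le\theta/6$, the lemma follows. ∎
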